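\documentclass[]{article}

\title{
Bayesian Bilateral Trade with Fixed Prices
Loses a Factor of $\Theta(M\log M)$
for Additive and Submodular Valuations
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\usepackage{natbib}

\newcommand\range[2]{\in\{#1,\dots,#2\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\feas}{\textsc{Feasible}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\maketitle

\begin{abstract}
Segal-Halevi and Hassidim (2017) showed that fixing the prices in advance does not make dominant-strategy bilateral trade efficient once there are several items. They asked what happens under Bayesian incentive-compatibility, and what happens when bundles of $M$ different goods can be traded.

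We answer the first question, and the second in its Bayesian form. We assume independent finite priors, interim individual-rationality, and no payments besides the fixed prices. The benchmark is the expected gain of the best bundle that both agents accept at these prices. The largest fraction of it that can be guaranteed is $(2+o(1))/(M\ln M)$ for additive valuations and $(1+o(1))/(M\ln M)$ for submodular valuations. For XOS and subadditive valuations it lies between $1/(2^M-1)$ and $1/(2^M-2)$. If every realized trade must be acceptable to both agents, then the fraction is still $\Theta(1/(M\log M))$ for additive valuations, but it is at most $M^3/2^M$ for gross-substitute valuations.
\end{abstract}

\section{Introduction}
A seller owns $M$ different goods and a buyer is interested in some of them. Each good has a price, set by a third party. Call a bundle \emph{feasible} if neither agent loses by trading it at these prices. We would like to trade the feasible bundle with the largest \emph{gain-from-trade} (GFT). The valuations are private, and are drawn independently from known distributions. We allow any randomized mechanism with the following properties:
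\begin{itemize}
\item \emph{Fixed prices}: the buyer pays the seller the price of the traded bundle, and no other money moves.
\item \emph{Bayesian incentive-compatibility (BIC)}: truthful reporting is a Bayesian-Nash equilibrium.
\item \emph{Interim individual-rationality (IR)}: an agent who knows only his own valuation does not expect to lose.
\end{itemize}
The last two are the requirements of \citet{myerson1983}, who proved that efficient trade is in general impossible without a subsidy. When the mechanism may choose the payments, the loss is now known to be moderate. For one item, \citet{deng2022} guaranteed a constant fraction of the optimal GFT, and \citet{liu2026} showed that the best constant is $1/2$. \citet{bergemann2026} obtained the same constant for any number of additive goods.

The fixed-price model is due to \citet{segal2017}. They proved that dominant-strategy mechanisms can guarantee exactly $1/M$ of the optimal GFT when there are $M$ possible trades, and exactly $1/H_M$ (where $H_M=1+\frac12+\dots+\frac1M$) when there are $M$ identical units and the valuations are submodular. They left open the effect of moving to BIC, and the case of $M$ different goods with gross-substitute, submodular or subadditive valuations. In the latter case, the only earlier guarantee we know of is $1/(2^M-1)$, obtained by proposing a uniformly random bundle. So we ask:
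\begin{quote}
\emph{What fraction of the optimal expected GFT can a BIC and interim-IR mechanism guarantee, when $M$ different goods are traded at fixed prices?}
\end{quote}
We call this fraction the \emph{competitive ratio}. For independent priors with finite support and any positive prices, we prove the following.
\begin{enumerate}
\item With additive valuations, the competitive ratio is $(2+o(1))/(M\ln M)$.
\item With submodular valuations, it is $(1+o(1))/(M\ln M)$. Hence with gross-substitute valuations it is $\Theta(1/(M\log M))$.
\item With XOS or subadditive valuations, it is between $1/(2^M-1)$ and $1/(2^M-2)$.
\item Suppose the mechanism may never trade an infeasible bundle. Then the ratio for additive valuations drops by a factor of at most $2+o(1)$, but the ratio for gross-substitute valuations is at most $M^3/2^M$.
\end{enumerate}
We also show that the bounds $1/M$ and $1/H_M$ of \citet{segal2017} remain exact under BIC. In all our hard instances, only one agent has private information.

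The results are governed by the number of orders of magnitude that an agent's utilities occupy. We measure it by a sum that we call the \emph{width}. The same sum appears in the analysis of revenue-ordered assortments by \citet{berbeglia2020}, and our simple mechanism uses their threshold argument together with the random proposer of \citet{brustle2017}. Menus offered without money are studied in the theory of delegation; see \citet{kartik2021} and \citet{khodabakhsh2024}. Choosing a random proposer wastes a factor of $2$. We recover this factor by a non-constructive argument in the duality framework of \citet{cai2016}. From \citet{bergemann2026} we take the idea of writing true types as averages of virtual types along a Markov chain, and then coupling the two agents. Their density bounds come from flow conservation, which is a consequence of free payments and is unavailable here. We use a maximal inequality and a different coupling.

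The order $M\log M$ comes from subset sums. A lemma of Goemans (see \citealp{radzik1998}) says that a sequence of subset sums of $M$ reals, each at least twice the previous positive one, has length $O(M\log M)$. Goldmann showed that this is tight, using a construction related to that of \citet{hastad1994}, and the maximum length is known to be $(\frac12+o(1))M\log_2M$ (see \citealp{hadzhi2023}). We need the analogous estimates for the width, and we prove them with the methods of coin-weighing \citep{erdos1963,lindstrom1965}.

Section \ref{sec:model} defines the model. Section \ref{sec:general} relates the competitive ratio to the width. Sections \ref{sec:additive} and \ref{sec:submodular} treat additive and submodular utilities. Section \ref{sec:bilateral} derives the results listed above.

\section{Model}
\label{sec:model}
We add priors to the cooperation model of \citet{segal2017}. There is a finite set of \emph{options}, one of which is $\emptyset$ (no trade). A \emph{utility} is a real function $u$ on the options with $u(\emptyset)=0$. A \emph{lottery} $L$ is a distribution over options, and $u(L)$ is the expectation of $u$ under $L$. If the buyer's utility is $b$ and the seller's is $s$, then:
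\begin{align*}
\feas(b,s) &:= \{S \mid b(S)\geq 0 \text{ and } s(S)\geq 0\},
\\
OPT(b,s) &:= \max_{S\in\feas(b,s)} \big(b(S)+s(S)\big).
\end{align*}

\begin{example}
\label{exm:trade}
The options are the subsets of $\MM=\{1,\dots,M\}$. Good $i$ has price $p_i>0$, and $p(S)=\sum_{i\in S}p_i$. The buyer and the seller have monotone valuations $\beta,\sigma$ that vanish on $\emptyset$. Their utilities from trading $S$ are:
\[
b(S)=\beta(S)-p(S), \qquad s(S)=p(S)+\sigma(\MM\setminus S)-\sigma(\MM).
\]
Conversely, let $b,s$ be any utilities. For all sufficiently small $\kappa>0$, the valuations
\begin{align}
\label{eq:realize}
\beta(T)=p(T)+\kappa\, b(T), \qquad
\sigma(T)=p(T)+\kappa\,\big(s(\MM\setminus T)-s(\MM)\big)
\end{align}
are monotone and induce the utilities $\kappa b,\kappa s$. In both directions, a valuation is additive (or submodular) if and only if the corresponding utility is.
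\end{example}

An \emph{instance} consists of a finite set of utilities for each agent, called his \emph{types}, and distributions $f$ and $g$ with full support on these two sets. The types $b\sim f$ and $s\sim g$ are independent. A \emph{mechanism} $r$ maps each pair of reported types to a lottery. It is \emph{BIC} and \emph{interim-IR} if, for all buyer types $b,b'$,
\[
\E_s\big[b(r(b,s))\big]\geq \E_s\big[b(r(b',s))\big]
\qquad\text{and}\qquad
\E_s\big[b(r(b,s))\big]\geq 0,
\]
respectively, and the same holds for the seller. It is \emph{strongly-IR} if $r(b,s)$ is always supported on $\feas(b,s)$. Its \emph{gain} is $\E[(b+s)(r(b,s))]$.

\begin{definition}
Let $G^*$ be the largest gain of a BIC and interim-IR mechanism in a given instance. The \emph{competitive ratio} $C(\mathcal U)$ of a class $\mathcal U$ of utilities is the infimum of $G^*/\E[OPT]$ over all instances with types in $\mathcal U$ and $\E[OPT]>0$. The ratio of a class of valuations is defined in the same way.
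\end{definition}
Multiplying all types of both agents by the same positive number does not change $G^*/\E[OPT]$.

\section{General utilities}
\label{sec:general}
The \emph{width} of a set $V=\{v_1<\dots<v_N\}$ of positive numbers is:
\[
\Lambda(V):=\sum_{j=1}^N \frac{v_j-v_{j-1}}{v_j}
=\int_0^\infty \frac{\max\{v\in V\cup\{0\}\mid v\leq t\}}{t^2}\,dt,
\qquad\text{where } v_0:=0.
\]
The width is invariant under scaling. The integral shows that $\Lambda(V\cup V')\leq\Lambda(V)+\Lambda(V')$. The sum shows that $\Lambda(V)\leq 1+\ln R$ whenever $V\subseteq[x,Rx]$. We will also use that a random variable $X$ with values in $V\cup\{0\}$ satisfies:
\begin{align}
\label{eq:layers}
\E[X]=\sum_{j=1}^N (v_j-v_{j-1})\Pr[X\geq v_j].
\end{align}

\begin{definition}
\label{def:narrow}
Let $\Lambda\geq1$. A class $\mathcal U$ is \emph{$\Lambda$-narrow} if, for every $u\in\mathcal U$ and every option $S$ with $u(S)>0$, there is a lottery $L_{u,S}$ such that:
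\begin{itemize}
\item $u(L_{u,S})\geq u(S)$;
\item $u'(L_{u,S})\geq0$ for every $u'\in\mathcal U$ with $u'(S)\geq0$;
\item the set $V_u:=\{u(L_{u,S})\mid u(S)>0\}$ has width at most $\Lambda$.
\end{itemize}
\end{definition}
For types in such a class, let $X(b,s)$ be the maximum of $b(L_{b,S})$ over the feasible options $S$ with $b(S)>0$, or $0$ if there is no such option. Then $X(b,s)\in V_b\cup\{0\}$, and some lottery $L$ has $b(L)=X(b,s)$ and $s(L)\geq0$. Define $Y(b,s)$ in the same way for the seller. Clearly $OPT\leq X+Y$.

\begin{example}
\label{exm:menu}
Given an instance with types in a $\Lambda$-narrow class, let $\mathcal L$ be the finite set of lotteries $L_{u,S}$ of its types. In the \emph{Random-Menu (RM) mechanism}, a fair coin selects a proposer, who offers a subset of $\mathcal L$. The other agent takes a best lottery in this menu if its utility to him is non-negative, breaking ties by a fixed order. Otherwise there is no trade. The mechanism plays both roles optimally on behalf of the reported types, so it is BIC. Deleting from a menu all lotteries with negative utility to the proposer cannot hurt him, so we use only menus without them. Hence RM is interim-IR. If $L_{u,S}=S$ for all $u,S$, then it is strongly-IR.

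A proposing buyer could offer $\{L\in\mathcal L\mid b(L)\geq v\}$ for any $v\in V_b$, and get at least $v\cdot\Pr_s[X(b,s)\geq v]$. By \eqref{eq:layers}, the best $v$ gives him at least $\E_s[X(b,s)]/\Lambda$. The same holds for the seller, so the gain of RM is at least $\E[OPT]/(2\Lambda)$.
\end{example}

RM serves each agent only half of the time. The next theorem shows that, for large $\Lambda$, both can be served almost fully.

\begin{theorem}
\label{thm:pos}
If $\mathcal U$ is $\Lambda$-narrow, then $C(\mathcal U)\geq 1/(\Lambda+19\Lambda^{2/3})$.
\end{theorem}

The proof uses two lemmas. For a distribution $\nu$ and a function $h$, we write $\nu(h)$ for the expectation of $h$ under $\nu$.

\begin{lemma}
\label{lem:dual}
For every instance there are a function $D\geq0$ on pairs of types, numbers $k_b,k'_s>0$, distributions $\tilde f$ and $\mu_b$ on the buyer types, and distributions $\tilde g$ and $\nu_s$ on the seller types (one $k_b,\mu_b$ for each $b$ and one $k'_s,\nu_s$ for each $s$), such that:
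\begin{enumerate}
\item[(a)] $G^*=\sum_{b,s}f(b)g(s)D(b,s)$.
\item[(b)] $\sum_b\tilde f(b)\mu_b=f$, and $\tilde f(b)\geq f(b)k_b$ for all $b$. The same holds for the seller.
\item[(c)] For all $b,s$, every lottery $L$ and every coupling $\gamma$ of $\mu_b$ and $\nu_s$:
\[
b(L)/k_b+s(L)/k'_s\leq\gamma(D).
\]
\item[(d)] For every $b$, every function $h\geq0$ on the buyer types and every $\tau>0$:
\[
\Pr_{z\sim\mu_b}[\mu_z(h)\geq\tau]\leq\mu_b(h)/\tau.
\]
The same holds for the seller.
\end{enumerate}
\end{lemma}
\begin{proof}
$G^*$ is the value of a feasible and bounded linear program in the lotteries $r(b,s)$. Take optimal Lagrange multipliers for its BIC and IR constraints. Let $\lambda(b,b')\geq0$ belong to the constraint that $b$ does not gain by reporting $b'\neq b$, and let $\eta(b)\geq0$ belong to the IR constraint of $b$. Put $w(b):=f(b)+\eta(b)$, and define a matrix $A$, indexed by the buyer types, by:
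\[
A(b,b):=w(b)+\sum_{b'\neq b}\lambda(b,b'),\qquad A(b,b'):=-\lambda(b',b)\quad(b'\neq b).
\]
Define the virtual utility $\Phi_b:=\frac{1}{f(b)}\sum_{b'}A(b,b')\,b'$, and define $\Psi_s$ for the seller in the same way. Collecting terms, the Lagrangian is $\E[(\Phi_b+\Psi_s)(r(b,s))]$. By strong duality, its maximum over all maps $r$ is $G^*$. This gives (a), with
\[
D(b,s):=\max_S\,(\Phi_b+\Psi_s)(S)\geq(\Phi_b+\Psi_s)(\emptyset)=0.
\]

Column $b$ of $A$ sums to $w(b)>0$. So $A=(I-Q)\Delta$, where $\Delta$ is the diagonal of $A$, and $Q\geq0$ has column sums less than $1$. Hence $A^{-1}=\Delta^{-1}\sum_{i\geq0}Q^i\geq0$. The matrix $\Gamma:=A^{-1}\operatorname{diag}(f)$ is non-negative and invertible, so we can write its row $b$ as $k_b\mu_b$, where $k_b>0$ and $\mu_b$ is a distribution.

From $\one^\top A=w^\top$ we get $w^\top\Gamma=f^\top$. This is (b) with $\tilde f(b):=w(b)k_b$; summing the coordinates shows that $\tilde f$ is a distribution.

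Inverting the definition of $\Phi$ gives $b/k_b=\sum_x\mu_b(x)\Phi_x$, and likewise for the seller. So the left-hand side of (c) equals $\E_{(x,y)\sim\gamma}[(\Phi_x+\Psi_y)(L)]$, which is at most $\gamma(D)$.

Finally, row $b$ of the identity $A\Gamma=\operatorname{diag}(f)$ reads:
\[
\mu_b=\frac{f(b)}{A(b,b)k_b}\,\delta_b+\sum_{b'\neq b}\frac{\lambda(b',b)k_{b'}}{A(b,b)k_b}\,\mu_{b'},
\]
where $\delta_b$ is the point mass at $b$. Comparing total masses shows that the coefficients sum to $1$. Consider the random walk that, at $b$, stops with probability equal to the first coefficient, and moves to $b'$ with probability equal to the coefficient of $\mu_{b'}$. All stopping probabilities are positive, so these equations have a unique solution. Therefore $\mu_b$ is the law of the last state of the walk started at $b$. Let $Z:=\{z\mid\mu_z(h)\geq\tau\}$. The Markov property at the first visit to $Z$ gives $\mu_b(h)\geq\tau\Pr[\text{the walk visits }Z]$. A walk that ends in $Z$ visits $Z$, which proves (d).
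\end{proof}

The next lemma charges the buyer's benchmark to a few columns of the matrix $D$, and the seller's benchmark to a few rows. A suitable coupling avoids the entries where these rows and columns meet, so the two main charges are disjoint.

\begin{lemma}
\label{lem:pair}
Suppose the types lie in a $\Lambda$-narrow class. Fix types $b,s$, and let $\mu:=\mu_b$, $\nu:=\nu_s$ and $d:=\sum_{x,y}\mu(x)\nu(y)D(x,y)$. Then, for every $\eps\in(0,\frac12]$:
\[
\E_{z\sim\nu}\!\left[\frac{X(b,z)}{k_b}\right]+\E_{z\sim\mu}\!\left[\frac{Y(z,s)}{k'_s}\right]
~\leq~\left(\frac{\Lambda}{(1-\eps)^2}+\frac4{\eps^2}\right)d.
\]
\end{lemma}
\begin{proof}
Let $c(y):=\sum_x\mu(x)D(x,y)$ and $c'(x):=\sum_y\nu(y)D(x,y)$, so that $\nu(c)=\mu(c')=d$. Define the heavy rows and columns:
\[
I:=\{x\mid c'(x)>d/\eps\},\qquad J:=\{y\mid c(y)>d/\eps\}.
\]
By Markov's inequality $\mu(I)\leq\eps$ and $\nu(J)\leq\eps$ (this also holds when $d=0$). Let $d_1$ be the sum of $\mu(x)\nu(y)D(x,y)$ over $x\notin I$, $y\in J$, and let $d_2$ be the same sum over $x\in I$, $y\notin J$. Then $d_1+d_2\leq d$. By symmetry, it is enough to prove:
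\begin{align}
\label{eq:half}
\E_{z\sim\nu}\!\left[\frac{X(b,z)}{k_b}\right]\leq\frac{\Lambda d_1}{(1-\eps)^2}+\frac{2d}{\eps^2}.
\end{align}

Let $h(y):=\one[y\in J]\sum_{x\notin I}\mu(x)D(x,y)$, so that $\nu(h)=d_1$. Fix $\tau>d/\eps^2$ and let $J_\tau:=\{y\mid c(y)>\eps\tau\}\subseteq J$. We claim that every seller type $z$ with $X(b,z)/k_b\geq\tau$ satisfies:
\begin{align}
\label{eq:either}
\nu_z(J_\tau)>1-\eps\qquad\text{or}\qquad\nu_z(h)\geq(1-\eps)^2\tau.
\end{align}
Suppose that $\theta:=\nu_z(J_\tau)\leq1-\eps$. Let $\mu'$ be $\mu$ conditioned on the complement of $I$, and let $\mu'':=(\mu-\theta\mu')/(1-\theta)$. Since $\theta\leq1-\mu(I)$, this is a distribution, and $\mu''\leq\mu/(1-\theta)$. Draw $y\sim\nu_z$. Then draw $x$ from $\mu'$ if $y\in J_\tau$, and from $\mu''$ otherwise. This is a coupling $\gamma$ of $\mu$ and $\nu_z$. Apply Lemma \ref{lem:dual}(c) to a lottery $L$ with $b(L)=X(b,z)$ and $z(L)\geq0$:
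\[
\tau~\leq~\gamma(D)~\leq~\sum_{y\in J_\tau}\nu_z(y)\frac{h(y)}{1-\eps}+\sum_{y\notin J_\tau}\nu_z(y)\frac{c(y)}{1-\theta}
~\leq~\frac{\nu_z(h)}{1-\eps}+\eps\tau.
\]
This proves \eqref{eq:either}. Now apply Lemma \ref{lem:dual}(d) to the indicator of $J_\tau$ and to $h$:
\begin{align}
\label{eq:tail}
\Pr_{z\sim\nu}\!\left[\frac{X(b,z)}{k_b}\geq\tau\right]\leq\frac{\Pr_{y\sim\nu}[c(y)>\eps\tau]}{1-\eps}+\frac{d_1}{(1-\eps)^2\tau}.
\end{align}

Let $v_1<\dots<v_N$ be the elements of $V_b/k_b$, and expand the left-hand side of \eqref{eq:half} by \eqref{eq:layers}. The terms with $v_j\leq d/\eps^2$ add up to at most $d/\eps^2$. In the other terms, use \eqref{eq:tail} with $\tau=v_j$. Its first summand is non-increasing in $\tau$, so it contributes at most
\[
\frac1{1-\eps}\int_0^\infty\Pr_{y\sim\nu}[c(y)>\eps\tau]\,d\tau=\frac{d}{\eps(1-\eps)}\leq\frac d{\eps^2}.
\]
Its second summand contributes at most $\Lambda d_1/(1-\eps)^2$, by the definition of the width. This proves \eqref{eq:half}.
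\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Average Lemma \ref{lem:pair} over independent $b\sim\tilde f$ and $s\sim\tilde g$. By Lemma \ref{lem:dual}(a,b), the average of $d$ is $G^*$. By (b), the average of the first term on the left is
\[
\sum_{b,z}\tilde f(b)g(z)X(b,z)/k_b\geq\E[X],
\]
and the average of the second term is at least $\E[Y]$. Take $\eps:=\Lambda^{-1/3}/2$. Since $(1-\eps)^{-2}\leq1+6\eps$ on $[0,\frac12]$, we get $\E[OPT]\leq(\Lambda+3\Lambda^{2/3}+16\Lambda^{2/3})\,G^*$.
\end{proof}

We turn to the hard instances. In their proof for submodular utilities, \citet{segal2017} let the buyer deviate by subtracting a multiple of the seller's utility from his own. We put an equal-revenue prior on a chain of such deviations. We also allow subtracting an upper bound on the seller's utility, which is needed in Section \ref{sec:submodular}.

\begin{definition}
A \emph{ladder} consists of options $S_1,\dots,S_N$ and utilities $s$, $b^*$ and $\bar s^1\geq\dots\geq\bar s^N\geq s$ (pointwise), such that:
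\begin{itemize}
\item the numbers $v_j:=s(S_j)$ satisfy $0<v_1<\dots<v_N$;
\item $\bar s^j(S_j)=v_j$ and $b^*(S_j)=1$ for all $j$, and $b^*\leq1$ everywhere.
\end{itemize}
Its \emph{rungs} are the utilities $b^j:=b^*-\bar s^j/v_j$, and its \emph{width} is $\Lambda(\{v_1,\dots,v_N\})$. Unless stated otherwise, we take $\bar s^j=s$ for all $j$.
\end{definition}

\begin{theorem}
\label{thm:ladder}
For every ladder of width $\Lambda$ and every $\eps>0$, there is an instance with $G^*/\E[OPT]\leq1/\Lambda+\eps$, in which the seller's only type is $s$ and the buyer's types are positive multiples of the rungs. The same holds with the agents exchanged.
\end{theorem}
\begin{proof}
Let $t_j:=1/v_j$, $t_{N+1}:=0$ and $\lambda_j:=t_j-t_{j+1}$. Then $\sum_j\lambda_j=t_1$ and $\sum_j\lambda_jv_j=\Lambda$. The buyer has type $\kappa b^j$ with probability $\lambda_j/t_1$, where $\kappa>0$ is small. Since $b^j(S_j)=0$, option $S_j$ is feasible for this type. So $\E[OPT]\geq\Lambda/t_1$.

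Put $b^{N+1}:=b^*$ and $\bar s^{N+1}:=s$. For every $j\range1N$ we have, pointwise:
\[
b^{j+1}-b^j=t_j\bar s^j-t_{j+1}\bar s^{j+1}\geq\lambda_j\bar s^j\geq\lambda_js.
\]
Let $r^j$ be the lottery that a BIC and interim-IR mechanism gives to type $j$, and put $r^{N+1}:=r^N$. By IR, $b^1(r^1)\geq0$. By BIC (and trivially for $j=N$):
\[
b^{j+1}(r^{j+1})\geq b^{j+1}(r^j)\geq b^j(r^j)+\lambda_js(r^j).
\]
Summing over $j$ gives $\sum_j\lambda_js(r^j)\leq b^*(r^N)\leq1$. So the seller's expected utility is at most $1/t_1$. The buyer's is at most $\kappa\max_{j,S}b^j(S)$, which tends to $0$ with $\kappa$.
\end{proof}

\section{Additive utilities}
\label{sec:additive}
In this section and the next, the options are the subsets of $\MM$. Let $\mathcal A_M$ be the class of additive utilities. A good may have positive or negative utility.

\begin{theorem}
\label{thm:additive}
$1/C(\mathcal A_M)=\frac12M\ln M+O(M\sqrt{\ln M})$.
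\end{theorem}

We first bound the width of a set of subset sums. The parameter $K$ will be used for submodular utilities.

\begin{lemma}
\label{lem:sums}
Let $a\in\mathcal A_M$ and $K\range1M$, where $M\geq2$. Let $V$ be a finite set of positive numbers, each lying in $[a(S)/K,\,a(S)]$ for some bundle $S$. Then, with an absolute implied constant:
\[
\Lambda(V)\leq M\ln K+\tfrac12M\ln M+O(M\sqrt{\ln M}).
\]
\end{lemma}
\begin{proof}
Assume $V$ is not empty, and let $\rho:=\lceil e^{\sqrt{\ln M}}\rceil\geq2$. Let $x_1$ be the smallest positive value of $a$, and let $x_{i+1}$ be the smallest value that is at least $\rho x_i$, as long as one exists. This gives values $x_i=a(S_i)$ for $i\range1N$. Every positive value of $a$ lies in some $[x_i,\rho x_i)$. Define:
\[
R_i:=\min(K\rho,\ x_{i+1}/x_i),\qquad n_i:=\lfloor R_i\rfloor,\qquad H:=\sum_{i=1}^N\ln n_i,
\]
where $x_{N+1}:=\infty$. Then $\rho\leq n_i\leq K\rho$. For $v\in V$, take the largest $i$ with $x_i\leq Kv$. Then $Kv<x_{i+1}$ and $v<\rho x_i$, so $Kv\in[x_i,R_ix_i]$. Therefore:
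\begin{align}
\label{eq:widthH}
\Lambda(V)\leq\sum_{i=1}^N(1+\ln R_i)\leq2N+H.
\end{align}

Draw independent uniform $c_i\range0{n_i-1}$. Since $\sum_{i<j}(n_i-1)x_i\leq\sum_{i<j}(x_{i+1}-x_i)<x_j$, the number $\sum_ic_ix_i$ determines all the $c_i$. Hence the integer vector $\sum_ic_i\one_{S_i}$ also determines them, and its entropy is $H$. Each of its $M$ coordinates has variance at most $N((K\rho)^2-1)/12$.

An integer random variable with variance $\varsigma^2$ has entropy at most $\frac12\ln(2\pi e(\varsigma^2+\frac1{12}))$. (Add an independent uniform variable on $[0,1]$, and use that the Gaussian maximizes differential entropy for a given variance.) Since $2\pi e<24$, subadditivity of entropy gives:
\begin{align}
\label{eq:entropy}
N\ln\rho\leq H\leq M\ln(K\rho)+\tfrac12M\ln(2N).
\end{align}
Substituting $N\leq2^M$ on the right gives $N=O(M^2)$. Substituting this gives $N\ln\rho=O(M\ln M)$, that is, $N=O(M\sqrt{\ln M})$. The lemma now follows from \eqref{eq:widthH} and \eqref{eq:entropy}.
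\end{proof}

The matching construction uses the characters of the Boolean cube.

\begin{lemma}
\label{lem:cube}
On any set of $n$ goods there are additive functions $a_1,\dots,a_n$ and positive integers $c_1,\dots,c_n$ with $\sum_\ell\ln c_\ell\geq\frac12n\ln n-O(n)$, such that the following holds. For every $\ell$ and every $k\range1{c_\ell}$, some bundle $A_{\ell,k}$ has:
\[
a_\ell(A_{\ell,k})=k,\qquad a_{\ell'}(A_{\ell,k})=0\quad\text{for all }\ell'>\ell.
\]
\end{lemma}
\begin{proof}
First let $n=2^d$, and identify the goods with $\{0,1\}^d$. Index the functions by the sets $\alpha\subseteq\{1,\dots,d\}$, listed by non-decreasing size. Let $a_\alpha$ give good $x$ the value $2^{|\alpha|-d}(-1)^{\sum_{i\in\alpha}x_i}$.

Fixing the coordinates in $\alpha$ splits the goods into $2^{|\alpha|}$ subcubes. The function $a_\alpha$ has total value $1$ on $c_\alpha:=\lceil2^{|\alpha|-1}\rceil$ of them. Let $A_{\alpha,k}$ be the union of $k$ of these. A later set $\alpha'$ contains a coordinate outside $\alpha$, so $a_{\alpha'}$ has total value $0$ on each subcube. Moreover:
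\[
\sum_\alpha\ln c_\alpha\geq\sum_\alpha(|\alpha|-1)\ln2=\tfrac12n\ln n-n\ln2.
\]

For general $n$, split the goods into blocks whose sizes $n_1>n_2>\cdots$ are distinct powers of $2$. Use the construction in each block, extend its functions by zero, and concatenate the lists. We have $n_i/n\leq2^{1-i}$, and $x\ln(1/x)\leq\sqrt x$ on $(0,1]$. Hence $\sum_in_i\ln n_i=n\ln n-\sum_in_i\ln(n/n_i)\geq n\ln n-O(n)$.
\end{proof}

Define $h_R:=\sum_{\ell=1}^nR^\ell a_\ell$. For fixed $n$ and $R\to\infty$, Lemma \ref{lem:cube} gives:
\begin{align}
\label{eq:hR}
h_R(A_{\ell,k})=R^\ell\,(k+O(1/R)).
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:additive}]
Take $L_{u,S}:=S$. By Lemma \ref{lem:sums} with $K=1$, the class $\mathcal A_M$ is $\Lambda$-narrow with $\Lambda=\frac12M\ln M+O(M\sqrt{\ln M})$. Theorem \ref{thm:pos} gives the upper bound on $1/C(\mathcal A_M)$.

For the lower bound, apply Lemma \ref{lem:cube} to the first $n=M-1$ goods. Let $s:=h_R$, with value $0$ for good $M$, and let $b^*(T):=\one[M\in T]$. For large $R$, the bundles $A_{\ell,k}\cup\{M\}$ in lexicographic order of $(\ell,k)$ form a ladder with additive rungs. By \eqref{eq:hR}, the term of $(\ell,k)$ in its width tends to $1/k$ as $R\to\infty$. So the width tends to $\sum_\ell H_{c_\ell}\geq\sum_\ell\ln c_\ell\geq\frac12M\ln M-O(M)$. Now apply Theorem \ref{thm:ladder}.
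\end{proof}

\section{Submodular utilities}
\label{sec:submodular}
We write $T+x$ for $T\cup\{x\}$.
\begin{definition}
A utility $u$ is \emph{submodular} if all its \emph{second differences}
\[
u(T+x+y)-u(T+x)-u(T+y)+u(T)\qquad(x,y\notin T,\ x\neq y)
\]
are non-positive. The class of submodular utilities is denoted by $\mathcal S_M$.
\end{definition}

\begin{theorem}
\label{thm:submodular}
$1/C(\mathcal S_M)=M\ln M+O(M\sqrt{\ln M})$.
\end{theorem}

The values of a submodular utility can have exponential width (see the proof of Corollary \ref{cor:strong}). So here we need the lotteries in Definition \ref{def:narrow}. Instead of a bundle, we trade a random part of it.

\begin{lemma}
\label{lem:subnarrow}
$\mathcal S_M$ is $\Lambda$-narrow with $\Lambda=M\ln M+O(M\sqrt{\ln M})$.
\end{lemma}
\begin{proof}
Every $u\in\mathcal S_M$ satisfies $u(T\cup T')\leq u(T)+u(T')$ for disjoint $T,T'$. Fix $u$, and consider only bundles $S$ with $u(S)>0$. Among all partitions of $S$ into non-empty parts $T_1,\dots,T_k$ (for any $k$), choose one that maximizes $\frac1k\sum_iu(T_i)$. Call the maximum $v(S)$, and let $L_{u,S}$ be a uniformly random part. The partition with one part shows that $v(S)\geq u(S)$. Every $u'\in\mathcal S_M$ has $u'(L_{u,S})\geq u'(S)/k$. It remains to bound the width of the numbers $v(S)$.

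Let $a(T):=\sum_{x\in T}u(\{x\})$ and $\delta:=a-u$. Since $u(T+x)\leq u(T)+u(\{x\})$, the function $\delta$ is monotone and non-negative. It vanishes on singletons. The partition into singletons and the inequality $u\leq a$ give:
\[
a(S)/M\leq v(S)\leq a(S).
\]
Let $m:=\lceil\sqrt M\rceil$; we may assume $4m\leq M$. Call $S$ \emph{tame} if $v(S)\geq a(S)/(4m)$, and \emph{wild} otherwise. By Lemma \ref{lem:sums} with $K=4m$, the values $v(S)$ of the tame bundles have width at most $M\ln M+O(M\sqrt{\ln M})$.

Let $S_1$ be a wild bundle that minimizes $a$. Let $S_{i+1}$ be a wild bundle that minimizes $a$ subject to $a(S_{i+1})\geq3a(S_i)$, as long as one exists. We claim that this sequence has fewer than $m$ terms.

Let $n_i$ be the number of goods in $S_i$ that belong to no earlier term. Partition $S_i$ as follows: each of these $n_i$ goods is a singleton part, and the other goods are grouped by the first term $S_l$ that contains them. This partition has $k\leq n_i+i-1$ parts. Since $\delta$ is monotone, the total utility of the parts is at least
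\[
a(S_i)-\sum_{l<i}\delta(S_l)~\geq~a(S_i)-\sum_{l<i}a(S_l)~\geq~a(S_i)/2.
\]
So $v(S_i)\geq a(S_i)/(2k)$. Since $S_i$ is wild, $k>2m$. For $i\leq m$ this implies $n_i>m$. Thus $m$ terms would require more than $m^2\geq M$ goods, which proves the claim.

The value $v(S)$ of every wild bundle lies in one of the intervals $[a(S_i)/M,\,3a(S_i)]$. So these values have width at most $m(1+\ln(3M))=O(\sqrt M\ln M)$.
\end{proof}

The factor of order $\sqrt M$ in the definition of a tame bundle doubles the width. The next lemma shows that this loss is real. It subdivides each step of the additive construction into about $\sqrt M$ steps, using only $o(M)$ additional goods.

\begin{lemma}
\label{lem:subladder}
For all large $M$, there is a ladder of width at least $M\ln M-O(M\ln\ln M)$ in which $s$ and all the rungs are submodular.
\end{lemma}
\begin{proof}
Let $m:=\lfloor\sqrt M/\ln M\rfloor\geq2$, and let $q$ be a prime with $\sqrt M\leq q\leq2\sqrt M+2$. Identify $mq$ of the goods with the \emph{points} of $\{0,\dots,m-1\}\times\mathbb F_q$. Apply Lemma \ref{lem:cube} to the remaining $n=M-O(M/\ln M)$ goods, and let $h_R$ be zero on the points.

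The sets $\{(x,\alpha x+\alpha')\mid0\leq x<m\}$, for $\alpha,\alpha'\in\mathbb F_q$, are $q^2\geq n$ distinct sets of $m$ points, any two of which share at most one point. Choose $n$ of them, $P_1,\dots,P_n$, and call them \emph{lines}. Define:
\[
s_\ell(T):=m\,h_R(T)-\sum_{i=1}^\ell R^i\,(|T\cap P_i|-1)^+,\qquad s:=s_n,
\]
where $t^+=\max(t,0)$. These utilities are submodular, and $s_1\geq\dots\geq s_n$.

Call a set of points \emph{aligned} if it is contained in a line. For a bundle $T$, let $Q$ be the set of points in $T$, and let $\psi(Q)$ be the number of non-aligned subsets of $Q$. For a large constant $W$, to be chosen after $R$, define:
\[
b^*(T):=\one[Q\neq\emptyset]-W\psi(Q)\leq1.
\]

\emph{The ladder.} For $\ell\range1n$ and $y\range2{mc_\ell}$, write $y=km-(e-1)$ with $k\range1{c_\ell}$ and $e\range1m$. Let $S_{\ell,y}$ consist of $A_{\ell,k}$ and $e$ points of $P_\ell$. Then $b^*(S_{\ell,y})=1$. This bundle meets every other line in at most one point, so by \eqref{eq:hR}:
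\[
v_{\ell,y}:=s(S_{\ell,y})=s_\ell(S_{\ell,y})=R^\ell\,(y+O(1/R)).
\]
Order the pairs $(\ell,y)$ lexicographically, and use $s_\ell$ as the upper bound $\bar s$ of the pair $(\ell,y)$. For large $R$ this is a ladder, and $v_{\ell,y}\geq R^\ell$. As $R\to\infty$, its width tends to
\[
\sum_{\ell=1}^n\Big(H_{mc_\ell}-\frac12\Big)\geq\sum_{\ell=1}^n\ln(mc_\ell)\geq n\ln m+\frac12n\ln n-O(n),
\]
where we used $H_x\geq\ln x+\frac12$. The right-hand side is $M\ln M-O(M\ln\ln M)$.

\emph{The rungs are submodular.} Up to an additive function, the rung $b^*-s_\ell/v_{\ell,y}$ equals $F(Q)-W\psi(Q)$, where
\[
F(Q):=\one[Q\neq\emptyset]+\sum_{i=1}^\ell\frac{R^i}{v_{\ell,y}}\,(|Q\cap P_i|-1)^+.
\]
Consider the second difference at $Q$ and two further points $x,x'$. For $\psi$, it is the number of non-aligned subsets of $Q+x+x'$ that contain both $x$ and $x'$. If $Q+x+x'$ is not aligned, this number is at least $1$, so the second difference of $F-W\psi$ is negative when $W$ is large enough. One $W$ works for all of the finitely many rungs.

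If $Q+x+x'$ is aligned, then all four sets lie in one line. On the subsets of this line, $\psi=0$ and $F(Q')=\one[Q'\neq\emptyset]+\theta(|Q'|-1)^+$ for some $\theta\in[0,1]$. This is a concave function of $|Q'|$, so the second difference is again non-positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:submodular}]
Combine Lemma \ref{lem:subnarrow} with Theorem \ref{thm:pos}, and Lemma \ref{lem:subladder} with Theorem \ref{thm:ladder}.
\end{proof}

\section{Bilateral Trade}
\label{sec:bilateral}
We begin with the two settings solved for dominant strategies by \citet{segal2017}. In both, the options are $0,1,\dots,M$, where $0$ means no trade.

\begin{corollary}
\label{cor:options}
With $M$ options besides no trade, the competitive ratio of BIC and interim-IR mechanisms is exactly $1/M$ for general utilities, and exactly $1/H_M$ for utilities with decreasing marginal returns.
\end{corollary}
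\begin{proof}
\citet{segal2017} give dominant-strategy, strongly-IR mechanisms whose gains are at least $OPT/M$ and $OPT/H_M$, respectively, at every pair of types. For the converse, apply Theorem \ref{thm:ladder} with $S_j=j$ and $b^*(j)=1$ for all $j\geq1$. With $s(j)=R^j$ for $j\geq 1$, the width tends to $M$ as $R\to\infty$. With $s(j)=j$ the width is $H_M$, and $s$ and all the rungs have decreasing marginal returns.
\end{proof}

The remaining results are about Example \ref{exm:trade}, with $M\geq2$ different goods and arbitrary positive prices.

\begin{corollary}
\label{cor:main}
The competitive ratio of BIC and interim-IR mechanisms is:
\begin{itemize}
\item $(2+o(1))/(M\ln M)$ when both valuations are additive;
\item $(1+o(1))/(M\ln M)$ when both are submodular;
\item between these two quantities when both are gross-substitute.
\end{itemize}
\end{corollary}
\begin{proof}
Apply Theorems \ref{thm:additive} and \ref{thm:submodular}, and realize the hard instances by \eqref{eq:realize} with one $\kappa$ for all types. Additive valuations are gross-substitute, and gross-substitute valuations are submodular.
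\end{proof}

\begin{remark}
\citet{segal2017} note that additive agents can trade each good separately. This collects the gain of the goods that are feasible on their own, but gives no guarantee against the best feasible \emph{bundle}. If the utilities of two goods are $(2,-1)$ for the buyer and $(-1,2)$ for the seller, then neither good is feasible alone, while the pair is feasible and has gain $2$.
\end{remark}

A valuation is \emph{XOS} if it is a maximum of non-negative additive functions. Every XOS valuation is subadditive. For these classes, a uniformly random bundle is almost exactly optimal.

\begin{corollary}
\label{cor:xos}
When both valuations are XOS, or both are subadditive, the competitive ratio of BIC and interim-IR mechanisms is between $1/(2^M-1)$ and $1/(2^M-2)$.
\end{corollary}
\begin{proof}
The lower bound is Corollary \ref{cor:options} with $2^M-1$ options.

For the upper bound, use Theorem \ref{thm:ladder} with the agents exchanged. List the non-empty bundles by non-increasing size, and let the buyer's only type $b$ give the $i$-th bundle utility $R^i$. Let $s^*$ be $1$ on the non-empty proper subsets of $\MM$, and let $s^*(\MM):=-W$, where $W$ is chosen large after $R$. These subsets form a ladder with rungs $s^j=s^*-b/v_j$. Its width tends to $2^M-2$ as $R\to\infty$.

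It remains to check that \eqref{eq:realize} gives XOS valuations for all small $\kappa$. Each of them has the form $p+\kappa F$. For the buyer, $F=b$ is positive and decreasing under inclusion on the non-empty bundles. For the seller, $F(T)=s^j(\MM\setminus T)-s^j(\MM)=W+O(1)$ for all $T\neq\emptyset$, as $W\to\infty$. In both cases:
\[
F(T)/|T|\geq F(S)/|S|\geq0\qquad\text{whenever }\emptyset\neq T\subseteq S.
\]
For non-empty $S$, consider the additive function that gives each $i\in S$ the value $p_i+\kappa F(S)/|S|$, and gives the other goods $0$. It equals the valuation on $S$ and is at most the valuation on the subsets of $S$. By monotonicity, it is at most the valuation everywhere. So the valuation is the maximum of these functions.
\end{proof}

The lotteries of Lemma \ref{lem:subnarrow} sometimes trade a bundle that hurts one of the agents. Our last result shows that no polynomial guarantee is possible without such trades, even for gross-substitute valuations. We use the characterization of \citet{reijnierse2002}: a valuation $F$ is gross-substitute if and only if it is submodular and, for every $T$ and all distinct $x,y,z\notin T$, the maximum of the three numbers
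\begin{align}
\label{eq:triple}
\begin{gathered}
F(T+x+y)+F(T+z),\qquad F(T+x+z)+F(T+y),\\
F(T+y+z)+F(T+x)
\end{gathered}
\end{align}
is attained at least twice. Both conditions are preserved by positive scaling, by adding a constant or an additive function, and by replacing $F(T)$ with $F(\MM\setminus T)$. So \eqref{eq:realize} turns utilities that satisfy them into gross-substitute valuations.

\begin{corollary}
\label{cor:strong}
If only BIC and strongly-IR mechanisms are allowed, the competitive ratio is:
\begin{itemize}
\item between $(1-o(1))/(M\ln M)$ and $(2+o(1))/(M\ln M)$ for additive valuations;
\item at most $M^3/2^M$ for gross-substitute valuations.
\end{itemize}
\end{corollary}
\begin{proof}
For additive valuations, the lower bound is attained by RM with $L_{u,S}=S$, by Example \ref{exm:menu} and Lemma \ref{lem:sums}. The upper bound follows from Corollary \ref{cor:main}.

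For gross-substitute valuations we use a constant-sum family, as in \citet{graham1980}. Classify the $2^{M-1}$ bundles that contain good $M$ by their size and by the sum of their elements. There are at most $M\cdot M^2/2$ classes. So some class $\mathcal F$, with size $k$ and sum $t$, has $N\geq2^M/M^3$ members. No member of $\mathcal F$ is obtained from another by replacing one good, since this would change the sum. The additive integer-valued function
\[
w(T):=M^2|T|+\sum_{i\in T}i-(M^2k+t)\cdot\one[M\in T]
\]
vanishes exactly on $\mathcal F\cup\{\emptyset\}$.

By Corollary \ref{cor:options}, for every $\eps>0$ there is an instance with option set $\mathcal F\cup\{\emptyset\}$ and $G^*/\E[OPT]\leq1/N+\eps$. Let $U$ bound the absolute values of its types. Extend each type $u$ to all bundles by:
\[
\hat u(T):=\pm W\cdot w(T)+2U|T|(k-|T|)+U|T|/k-\delta_u(T).
\]
The sign is $+$ for the buyer and $-$ for the seller, $\delta_u(T):=U-u(T)\in[0,2U]$ for $T\in\mathcal F$, and $\delta_u(T):=0$ otherwise. Then $\hat u=u$ on $\mathcal F\cup\{\emptyset\}$. When $W$ is large, every other bundle is infeasible for all pairs of types. So $OPT$ is unchanged, and a BIC and strongly-IR mechanism for the extended instance is a BIC and interim-IR mechanism for the original one. Its ratio is at most $1/N+\eps$.

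Finally, we check the two conditions for $\hat u$. Without the term $\delta_u$, every second difference is $-4U$, and this term adds at most $4U$. So $\hat u$ is submodular. Without the term $\delta_u$, the three numbers in \eqref{eq:triple} are equal. At most one of the six bundles in \eqref{eq:triple} is in $\mathcal F$, since any two of them with the same size differ by replacing one good. So $\delta_u$ lowers at most one of the three numbers, and the maximum is attained at least twice.
\end{proof}

\section{Conclusion}
With $M$ different goods at fixed prices and independent priors, Bayesian mechanisms lose a worst-case factor of $(\frac12+o(1))M\ln M$ for additive valuations, twice as much for submodular valuations, and about $2^M$ for XOS valuations. With free payments, the factor for additive valuations is $2$ \citep{bergemann2026}. Three questions remain.

1. What is the leading constant for gross-substitute valuations? Corollary \ref{cor:main} determines it only up to a factor of $2$.

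2. Theorem \ref{thm:pos} proves that a good mechanism exists, but describes it only as the solution of a linear program. Does a simple mechanism attain the same guarantee?

3. For additive valuations, does strong IR really cost the factor of $2$ left open in Corollary \ref{cor:strong}?

\end{document}
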